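# Short Proofs for the Parametrized Variational Inequality Description of Generalized Nash Equilibria with Convex Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For games with convex shared constraints and player-convex costs, all differentiable, Nabetani, Tseng and Fukushima recovered the generalized Nash equilibria (GNEs) from two families of variational inequalities (VIs). The price-directed family yields every GNE that has Lagrange multipliers, and the resource-directed family yields every GNE when the shared constraints are separable. Each family has a test certifying that a VI solution is a GNE. We derive both directions of the first result from one inequality, and both directions of the second from one pair of set inclusions. We also show that one further assertion of theirs, the necessity of the price test under a linear independence constraint qualification, is false as stated. We determine the exact condition on the constraints under which it holds for all admissible costs.

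**Key words.** Generalized Nash equilibrium, variational inequality, shared constraints, price-directed parametrization, resource-directed parametrization.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, the players minimize their own costs subject to common inequalities. Rosen [11] studied the convex case, and Harker [4] treated such games as quasi-variational inequalities. Facchinei, Fischer and Piccialli [2] showed that the solutions of one ordinary VI are equilibria. That VI can miss many other equilibria.

Nabetani, Tseng and Fukushima [8] reached the others by introducing parameters, either prices for the shared resources or budgets dividing them among the players. Division into budgets goes back to Kornai and Lipták [6] in optimization; see Konnov [5] for games. Facchinei and Sagratella [3] and Migot and Cojocaru [7] also study the computation of the whole equilibrium set. Schiro, Pang and Shanbhag [12] and Pustilnik and Borrelli [9] parametrize equilibria by rescaling the multipliers in the Karush–Kuhn–Tucker (KKT) system.

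The main result of [8] is that the two families yield all GNEs, given multipliers in the first case and separability in the second. It occupies Theorems 3.2–3.6 and Corollaries 3.1–3.3 of that paper. We prove it under the same convexity and differentiability assumptions, with two simplifications.

- **Prices.** The proof in [8] converts between the KKT systems of the game and of the VI, and appeals to the sufficiency of each. We apply a one-line lemma twice. The price test is then valid for every VI solution, whether or not it has a multiplier.
- **Budgets.** The proof of the test in [8] sets up two convex programs per player, matches their active constraints case by case, and passes through local optimality. The opposite direction is stated there without proof. We show that the budget set lies between the set of feasible responses and a shrunken copy of that set. This gives both directions at once.

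One clause of [8] cannot be proved. The second half of its Theorem 3.3 asserts that the price test is also necessary under the linear independence constraint qualification (LICQ). We give a counterexample and a sharp replacement.

The two families, their tests and the choices of parameters are all due to [8]. Our tools are classical. Testing a VI on unilateral deviations is the argument of [2]. Lemma 3.1 is the inequality behind Lagrangian sufficiency; compare Everett [1]. Shrinking toward a point is the usual device for showing that local minima of convex programs are global.

Section 2 fixes the setting. Subsections 3.1 and 3.2 contain the whole proof of the main result. Subsection 3.3 treats the necessity clause, and Section 4 compares our statements with those of [8].

Inequalities and minima of vectors are taken componentwise, and $a\perp b$ stands for $\langle a,b\rangle=0$. The normal cone to a convex set $C$ at $x\in C$ is $N_C(x)=\{d\mid \langle d,z-x\rangle\le0\ \ \forall z\in C\}$. We write
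$$\mathrm{SOL}(G,C)=\{x\in C\mid \langle G(x),z-x\rangle\ge0\ \ \forall z\in C\}.$$
The matrices $\nabla g(x)$ and $\nabla_{x_\nu}g(x)$ have the gradients and partial gradients of the $g_i$ as columns.

## 2 Problem Formulation and Assumptions

Player $\nu\in\{1,\dots,N\}$ controls the block $x_\nu\in\mathbb R^{n_\nu}$ of $x=(x_\nu,x_{-\nu})\in\mathbb R^n$. The player has a cost $\theta_\nu:\mathbb R^n\to\mathbb R$ and a private set $X_\nu\subseteq\mathbb R^{n_\nu}$. The shared constraints are given by $g:\mathbb R^n\to\mathbb R^m$. Put
$$X=\Big\{x\in\prod_\nu X_\nu\ \Big|\ g(x)\le0\Big\},\qquad K_\nu(x_{-\nu})=\{y_\nu\in X_\nu\mid g(y_\nu,x_{-\nu})\le0\},$$
and $K(x)=\prod_\nu K_\nu(x_{-\nu})$. A point $x\in X$ is a *GNE* if each $x_\nu$ minimizes $\theta_\nu(\cdot,x_{-\nu})$ over $K_\nu(x_{-\nu})$. These points form the set $\mathrm{SOL}^{\mathrm{GNEP}}$.

We use the two assumptions of [8]. The first is always in force, and the second only where named.

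**Assumption A.** *Each $X_\nu$ is a nonempty closed convex set. Each $g_i$ is convex and differentiable, and so is each $\theta_\nu(\cdot,x_{-\nu})$ whenever the rivals' strategies lie in their private sets.*

**Assumption B.** *We have $g(x)=\sum_\nu h_\nu(x_\nu)$, where each $h_\nu:\mathbb R^{n_\nu}\to\mathbb R^m$ has convex differentiable components.*

Let $F(x)=(\nabla_{x_\nu}\theta_\nu(x))_{\nu=1}^N$. By the first-order condition for a convex minimum, $x\in X$ is a GNE exactly when
$$\langle F(x),z-x\rangle\ge0\qquad\forall z\in K(x).\tag{1}$$
Since $K(x)$ is a product containing $x$, it suffices to check (1) for the points $z\in K(x)$ that differ from $x$ in at most one block. Such points belong to $X$.

For $x\in X$, the multiplier set $\Lambda(x)$ consists of all $\lambda=(\lambda_\nu)_{\nu=1}^N\in\mathbb R^{Nm}_+$ with
$$0\in\nabla_{x_\nu}\theta_\nu(x)+\nabla_{x_\nu}g(x)\lambda_\nu+N_{X_\nu}(x_\nu),\qquad \lambda_\nu\perp g(x),\qquad \nu=1,\dots,N.\tag{2}$$

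## 3 Parametrized VI Descriptions of GNEs

### 3.1 Price-Directed Parametrization

For prices $\omega=(\omega_\nu)_{\nu=1}^N\in\mathbb R_+^{Nm}$, let
$$F^\omega(x)=F(x)+\big(\nabla_{x_\nu}g(x)\,\omega_\nu\big)_{\nu=1}^N .$$
Let $\mathcal W=\{\omega\in\mathbb R^{Nm}_+\mid\min_\nu\omega_\nu=0\}$ be the set of prices for which each resource is free to some player. The *price test* is
$$\omega_\nu\perp g(x),\qquad\nu=1,\dots,N.\tag{3}$$

**Proposition 3.1.** *Under Assumption B, monotonicity, strict monotonicity and strong monotonicity on $X$ each pass from $F$ to $F^\omega$ for every $\omega\ge0$.*

**Proof.** The map $F^\omega-F$ is the gradient of the convex function $\sum_\nu\langle\omega_\nu,h_\nu(x_\nu)\rangle$, so it is monotone. ∎

The following lemma removes a price from a variational inequality.

**Lemma 3.1.** *Let $x,z\in X$, $v\in\mathbb R^n$ and $p\in\mathbb R^m_+$. If $\langle v+\nabla g(x)p,\,z-x\rangle\ge0$, then $\langle v,z-x\rangle\ge\langle p,g(x)\rangle$.*

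**Proof.** Convexity and $g(z)\le0$ give $\langle\nabla g(x)p,z-x\rangle\le\langle p,g(z)-g(x)\rangle\le-\langle p,g(x)\rangle$. ∎

Removing the common part of the multipliers leads from the game to the VI. Removing the individual prices leads back.

**Theorem 3.1.**

*(a) Let $x\in X$ and $\lambda\in\Lambda(x)$. Put $\pi=\min_\nu\lambda_\nu$ and $\omega_\nu=\lambda_\nu-\pi$. Then $\omega\in\mathcal W$, $0\le\omega\le\lambda$, (3) holds, and $x$ lies in both $\mathrm{SOL}(F^\lambda,X)$ and $\mathrm{SOL}(F^\omega,X)$.*

*(b) For any $\omega\ge0$, every $x\in\mathrm{SOL}(F^\omega,X)$ that satisfies (3) is a GNE.*

**Proof.** (a) By construction $\omega\in\mathcal W$. The vectors $\pi$ and $\omega_\nu$ lie between $0$ and $\lambda_\nu$, so they too are orthogonal to $g(x)\le0$. The inclusions in (2) say that $\langle F^\lambda(x),z-x\rangle\ge0$ for all $z\in\prod_\nu X_\nu$, and hence for all $z\in X$. Since $F^\lambda(x)=F^\omega(x)+\nabla g(x)\pi$, Lemma 3.1 with $p=\pi$ gives $\langle F^\omega(x),z-x\rangle\ge0$ for all $z\in X$.

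(b) Let $z\in X$ agree with $x$ outside block $\nu$. Then $\langle F(x)+\nabla g(x)\omega_\nu,z-x\rangle=\langle F^\omega(x),z-x\rangle\ge0$. Lemma 3.1 with $p=\omega_\nu$ gives
$$\langle F(x),z-x\rangle\ge\langle\omega_\nu,g(x)\rangle.\tag{4}$$
The right side vanishes by (3), which proves (1). ∎

As in [8], the *sequentially bounded constraint qualification* (SBCQ) requires that along any bounded sequence of GNEs $x^k$ one can select a bounded sequence $\lambda^k\in\Lambda(x^k)$.

**Corollary 3.1.** *If every GNE $x$ has $\Lambda(x)\ne\emptyset$, then*
$$\mathrm{SOL}^{\mathrm{GNEP}}=\bigcup_{\omega\in\mathcal W}\{x\in\mathrm{SOL}(F^\omega,X)\mid(3)\text{ holds}\}.$$
*Under SBCQ, the GNEs in any given bounded set $\mathcal E$ are all obtained with $\omega$ in a bounded subset of $\mathcal W$.*

**Proof.** The two inclusions are the two parts of Theorem 3.1. Under SBCQ, the function $x\mapsto\inf\{\|\lambda\|\mid\lambda\in\Lambda(x)\}$ is bounded along every sequence in $\mathcal E\cap\mathrm{SOL}^{\mathrm{GNEP}}$. It is therefore less than some finite $\rho$ on this set, and Theorem 3.1(a) supplies prices with $\|\omega\|\le\|\lambda\|<\rho$. ∎

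**Remark 3.1.** In [8], part (b) is stated for points $x\in X$ that, with some $\pi\in\mathbb R^m_+$, satisfy the KKT system of the VI:
$$0\in\nabla_{x_\nu}\theta_\nu(x)+\nabla_{x_\nu}g(x)(\omega_\nu+\pi)+N_{X_\nu}(x_\nu)\quad\forall\nu,\qquad\pi\perp g(x).\tag{5}$$
Such points lie in $\mathrm{SOL}(F^\omega,X)$ by Lemma 3.1 with $v=F^\omega(x)$ and $p=\pi$. Thus (b) includes that statement.

**Remark 3.2.** Inequality (4) was obtained without (3), and its left side is at most $\theta_\nu(z)-\theta_\nu(x)$. So at any $x\in\mathrm{SOL}(F^\omega,X)$, player $\nu$ can gain at most $|\langle\omega_\nu,g(x)\rangle|$ by a feasible deviation. This explains the tolerance version of (3) used in the experiments of [8].

### 3.2 Resource-Directed Parametrization

Let Assumption B hold. For budgets $\beta=(\beta_\nu)_{\nu=1}^N\in\mathbb R^{Nm}$ with $\sum_\nu\beta_\nu=0$, let
$$X^\beta=\prod_\nu\{y_\nu\in X_\nu\mid h_\nu(y_\nu)\le\beta_\nu\}.$$
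Since $X^\beta\subseteq X$, the monotonicity properties of $F$ on $X$ persist on $X^\beta$. At $x\in X^\beta$, the individual and total slacks are
$$s_\nu=\beta_\nu-h_\nu(x_\nu)\ge0,\qquad S=\sum_\nu s_\nu=-g(x).$$
The *budget test* is:
$$\text{for each } i,\text{ the slacks } s_{1,i},\dots,s_{N,i}\text{ are all zero or all positive.}\tag{6}$$

**Theorem 3.2.** *Let Assumption B hold, let $\sum_\nu\beta_\nu=0$, and let $x\in X^\beta$ satisfy (6). Then $x$ is a GNE if and only if $x\in\mathrm{SOL}(F,X^\beta)$.*

**Proof.** By (6), there is $t\in(0,1]$ with $tS\le s_\nu\le S$ for all $\nu$. Put $\Delta_\nu(y_\nu)=h_\nu(y_\nu)-h_\nu(x_\nu)$. Inside $X_\nu$, the $\nu$th factor of $X^\beta$ is defined by $\Delta_\nu\le s_\nu$, and that of $K(x)$ by $\Delta_\nu\le S$. Convexity gives $\Delta_\nu(x_\nu+t(y_\nu-x_\nu))\le t\,\Delta_\nu(y_\nu)$. Since each $X_\nu$ is convex, it follows that
$$t\,\big(K(x)-x\big)\ \subseteq\ X^\beta-x\ \subseteq\ K(x)-x.$$
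The linear function $\langle F(x),\cdot\rangle$ is thus nonnegative on $X^\beta-x$ exactly when it is nonnegative on $K(x)-x$, which is (1). ∎

**Corollary 3.2.** *Under Assumption B,*
$$\mathrm{SOL}^{\mathrm{GNEP}}=\bigcup_{\sum_\nu\beta_\nu=0}\{x\in\mathrm{SOL}(F,X^\beta)\mid(6)\text{ holds}\}.$$
*A given GNE $x$ is obtained from $\beta_\nu=h_\nu(x_\nu)-\alpha_\nu g(x)$, for any positive weights $\alpha_\nu$ summing to one.*

**Proof.** These budgets sum to zero and have slacks $s_\nu=-\alpha_\nu g(x)\ge0$, which satisfy (6). Both inclusions now follow from Theorem 3.2. ∎

This completes the proof of the main result.

### 3.3 Necessity of the Price Test

The LICQ of [8] at $x\in X$ requires that, for every $\nu$, the only $\eta\in\mathbb R^m$ with $\eta\perp g(x)$ and
$$0\in\nabla_{x_\nu}g(x)\eta+N_{X_\nu}(x_\nu)-N_{X_\nu}(x_\nu)\tag{7}$$
is $\eta=0$. The second half of [8, Theorem 3.3] claims that a GNE satisfying (5) and LICQ must pass the test (3). This fails even for a strongly monotone linear-quadratic game.

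**Example 1.** Take two players with
$$X_\nu=[0,\infty),\qquad\theta_\nu(x)=x_\nu^2+x_\nu,\qquad g(x)=x_1+x_2-1 .$$
The origin is a GNE. LICQ holds there, because $g(0)=-1$ and so $\eta\perp g(0)$ forces $\eta=0$. For $\omega=(1,0)\in\mathcal W$ we have $F^\omega(0)=(2,1)$ and $N_{X_\nu}(0)=(-\infty,0]$. Hence (5) holds with $\pi=0$, but $\omega_1g(0)=-1\ne0$.

The proof in [8] identifies $\omega_\nu+\pi$ with the unique multiplier of player $\nu$. However, LICQ gives uniqueness only among vectors orthogonal to $g(x)$, and that orthogonality is what has to be shown.

The missing hypothesis concerns the inactive constraints $I=\{i\mid g_i(x)<0\}$.

**Condition C.** *For every $\nu$, each solution $\eta$ of (7) with $\eta_I\ge0$ has $\eta_I=0$.*

This condition holds if all shared constraints are active. It also holds if LICQ is strengthened by deleting the restriction $\eta\perp g(x)$.

**Theorem 3.3.** *Fix the sets $X_\nu$, the function $g$ and a point $x\in X$. The following are equivalent.*

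*(i) Condition C holds at $x$.*

*(ii) For all costs satisfying Assumption A with $\Lambda(x)\ne\emptyset$, and all $\omega\ge0$ and $\pi\ge0$, (5) implies (3).*

*If LICQ holds at $x$, then "$\Lambda(x)\neq\emptyset$" in (ii) may be replaced by "$x$ is a GNE".*

**Proof.** Assume (i) and (5), and take $\lambda\in\Lambda(x)$. Subtracting (2) from (5) shows that $\eta=\omega_\nu+\pi-\lambda_\nu$ solves (7). Both $\pi$ and $\lambda_\nu$ vanish on $I$, so $\eta_I=(\omega_\nu)_I\ge0$. Condition C gives $(\omega_\nu)_I=0$, which is (3).

Suppose instead that (i) fails. Then for some $\nu$ there are $u,w\in N_{X_\nu}(x_\nu)$ and $\eta$ with $\eta_I\ge0$, $\eta_I\ne0$ and $\nabla_{x_\nu}g(x)\eta+u-w=0$. Split $\eta=\eta^+-\eta^-$ into positive and negative parts, and put
$$c=\nabla_{x_\nu}g(x)\eta^++u=\nabla_{x_\nu}g(x)\eta^-+w .$$
Give player $\nu$ the cost $\theta_\nu(y)=-\langle c,y_\nu\rangle$, and give every other player zero cost, multiplier and price. Since $\eta^-$ vanishes on $I$, the choice $\lambda_\nu=\eta^-$ satisfies (2). The choice $\omega_\nu=\eta^+$, $\pi=0$ satisfies (5). But $\langle\eta^+,g(x)\rangle<0$, so (ii) fails.

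For the last assertion, $\Lambda(x)\ne\emptyset$ implies that $x$ is a GNE by Theorem 3.1. For the reverse implication we use the classical multiplier rule [10, Section 4], on which [8] also relies. Applied to each player, it says that a GNE $x$ has $\Lambda(x)\neq\emptyset$ provided that, for each $\nu$, the only $p\ge0$ with $p\perp g(x)$ and $0\in\nabla_{x_\nu}g(x)p+N_{X_\nu}(x_\nu)$ is $p=0$. Any such $p$ solves (7), so LICQ guarantees this proviso. ∎

## 4 Concluding Remarks

The statements of [8] are recovered as follows.

| In [8] | Here |
|---|---|
| Proposition 3.1 | Proposition 3.1 |
| Theorem 3.2, Corollaries 3.1 and 3.2 | Theorem 3.1(a), Corollary 3.1 |
| Theorem 3.1 (VI solutions are GNEs), Theorem 3.3 (sufficiency) | Theorem 3.1(b), with no KKT hypothesis |
| Theorem 3.3 (necessity) | False by Example 1; corrected in Theorem 3.3 |
| Theorem 3.4 | Corollary 3.1 |
| Theorems 3.5 and 3.6, Corollary 3.3 | Theorem 3.2, Corollary 3.2 |

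Subsections 3.1 and 3.2 use only the definition of convexity, the gradient inequality and the first-order condition (1). The multiplier rule enters only in the last assertion of Theorem 3.3.

The original proofs were already brief, and our arguments for Proposition 3.1, Theorem 3.1(a) and the SBCQ bound are streamlined forms of them. The change of method lies in Theorem 3.1(b), which dispenses with multipliers, and in Theorem 3.2, which dispenses with active sets and local optimality. The proof in [8] is the simplest earlier one known to us, although we have not been able to compare with the full texts of [3] and [7].

## References

[1] Everett, H.: Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Oper. Res. **11**, 399–417 (1963)

[2] Facchinei, F., Fischer, A., Piccialli, V.: On generalized Nash games and variational inequalities. Oper. Res. Lett. **35**, 159–164 (2007)

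[3] Facchinei, F., Sagratella, S.: On the computation of all solutions of jointly convex generalized Nash equilibrium problems. Optim. Lett. **5**, 531–547 (2011)

[4] Harker, P.T.: Generalized Nash games and quasi-variational inequalities. Eur. J. Oper. Res. **54**, 81–94 (1991)

[5] Konnov, I.V.: Shares allocation methods for generalized game problems with joint constraints. Set-Valued Var. Anal. **24**, 499–516 (2016)

[6] Kornai, J., Lipták, T.: Two-level planning. Econometrica **33**, 141–169 (1965)

[7] Migot, T., Cojocaru, M.-G.: A parametrized variational inequality approach to track the solution set of a generalized Nash equilibrium problem. Eur. J. Oper. Res. **283**, 1136–1147 (2020)

[8] Nabetani, K., Tseng, P., Fukushima, M.: Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. Comput. Optim. Appl. **48**, 423–452 (2011). Statements and numbering cited here are those of the manuscript revised April 14, 2009.

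[9] Pustilnik, M., Borrelli, F.: Non-normalized solutions of generalized Nash equilibria in dynamic games with shared constraints. arXiv:2502.19569

[10] Rockafellar, R.T.: Lagrange multipliers and optimality. SIAM Rev. **35**, 183–238 (1993)

[11] Rosen, J.B.: Existence and uniqueness of equilibrium points for concave N-person games. Econometrica **33**, 520–534 (1965)

[12] Schiro, D.A., Pang, J.-S., Shanbhag, U.V.: On the solution of affine generalized Nash equilibrium problems with shared constraints by Lemke's method. Math. Program. **142**, 1–46 (2013)
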